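\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Orthogonal extension without model bias:\\ convex homology modeling from autocorrelation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kam's autocorrelation analysis determines a molecule from its cryo-EM images up to one orthogonal matrix for each spherical harmonic degree. Orthogonal extension takes these matrices from a homologous model, and so inherits the errors of the model. The anisotropic twicing of Bhamre, Zhang and Singer cancels these errors on average and to first order. We show that localized errors can be removed altogether. We give a convex program whose reconstruction error is bounded by the noise in the autocorrelation and by the error of the model \emph{outside} an exceptional region, with a constant independent of the resolution. Inside that region the model may be arbitrary, and the region is not known to the program. It may consist of a subunit of fixed size together with the order of $L^d$ scattered voxels, where $L$ is the bandlimit and $d<2$. No method can achieve this for $d>2$. The guarantee holds simultaneously for all homologous models, with high probability over a structure drawn from the Haar model that underlies twicing, or from a Gaussian model with a non-spherical envelope. For $d=1$ it holds for every structure after a random perturbation of small relative operator norm.
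\end{abstract}

\section{Introduction}

A diffraction experiment records Fourier magnitudes and loses the phases. Molecular replacement \cite{RB} supplies the phases from a related structure that has already been solved. Its weakness is model bias: the map resembles the model, and it is least reliable where the two structures differ, which is usually the place of greatest interest. A feature absent from the model appears at about half of its true height. The classical remedy, twicing, doubles the difference between the map and the model \cite{Main}.

Single particle cryo-electron microscopy (cryo-EM) poses a matrix version of this problem. When the viewing directions are uniform, the second moment of the images determines the matrices $C_l=A_lA_l^T$, where $A_l$ holds the coefficients of the structure $A$ in spherical harmonic degree $l$ \cite{Kam}. Orthogonal extension (OE) selects the factor of $C_l$ closest to the corresponding matrix of a homologous model $B$ \cite{BZS15}. Bhamre, Zhang and Singer \cite{BZS17} computed the bias of this least squares estimator and introduced anisotropic twicing to cancel it. Their theorem concerns the mean of the estimator, to first order in $A-B$, when $C_l$ is exact and $A_l$ has at least as many rows as columns. They also found that the correction increases the mean squared error. An individual reconstruction thus still carries an error driven by the very subunit that one wishes to see.

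We ask whether a single reconstruction can be made insensitive to the wrong parts of the model. This is impossible one degree at a time, because all factors of $C_l$ fit the data equally well. It becomes possible when one uses the fact that homologous structures differ mainly in a limited region $\Omega$ of real space. We construct an estimator $\hat A$, which is not told $\Omega$, such that
\begin{equation}\label{eq:informal}
\|\hat A-A\|_2\le K\big(\|A-B\|_{L^2(\Omega^c)}+\text{error in the matrices }C_l\big).
\end{equation}
The values of $B$ on $\Omega$ do not appear on the right, and $K$ does not depend on the resolution. The estimator is a modification of the nonconvex problem $\min_X\|X-B\|_F^2+\lambda\|XX^T-C\|_F^2$, whose analysis was left for future work in \cite{BZS17}. We replace the first term by a norm that favors localized differences, and we keep only the positive eigenvalues in the second. The resulting problem is convex.

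There are several rigorous results on reconstruction from the second moment. It determines suitable sums of point masses, and there are algorithms for that case \cite{BKKMS,ES}. It also determines signals that are sparse in a generic basis \cite{BE}, or that lie in a generic linear image of a semialgebraic set of low dimension \cite{BDES}. Amir, Bendory, Dym and Edidin \cite{ABDE} proved Lipschitz stability for such generic priors. Their proof uses compactness, and gives neither a bound on the constant nor an algorithm. Localization in real space is not a generic prior, and Sec.~\ref{sec:limits} shows that counting dimensions predicts the wrong answer for it. Other guarantees use a second dataset \cite{KMSX} or the third moment \cite{BBEKKS}. To our knowledge, \eqref{eq:informal} is the first recovery guarantee for OE, and the first for reconstruction from Kam's matrices whose constant is independent of the resolution.

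Several ingredients come from elsewhere. Difference densities have been computed from angular correlations by linearizing about a known structure \cite{PSSS}. The relaxation of magnitude equations to inequalities underlies PhaseMax \cite{BR,GS}, and has been used in Fourier phase retrieval with a known background \cite{YYLW}. Our norm is a latent group lasso norm \cite{JOV}, and a dyadic version of the predual of a Morrey space \cite{Zorko}. The proof adapts the idea of Talagrand's ellipsoid theorem \cite{Tal,vH}.

Sec.~\ref{sec:oe} fixes the setting and Sec.~\ref{sec:est} defines the estimator. Sec.~\ref{sec:main} states the main theorem and its consequences. Sec.~\ref{sec:limits} shows that the geometric hypotheses cannot be substantially weakened. The proof of the main theorem is in the appendix.

\section{Orthogonal Extension in Real Space}\label{sec:oe}

We identify a density $\Phi$ on the unit ball with the function $\sqrt{4\pi}\,r\Phi(r\omega)$ on $(0,1]\times S^2$. The measure is $dr\,d\omega$, where $d\omega$ has total mass one, so the identification preserves the $L^2$ norm $\|\cdot\|_2$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms.

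Let $D_l=2l+1$, and let $Y_l(\omega)\in\R^{D_l}$ list the real orthonormal spherical harmonics of degree $l$, so that $|Y_l(\omega)|^2=D_l$. For $0\le l\le L$, let $u_l(r)\in\R^{N_l}$ list orthonormal radial functions. The coefficient matrices of a function $Z$ are
\[
Z_l=\iint Z(r,\omega)\,u_l(r)Y_l(\omega)^T\,dr\,d\omega\in\R^{N_l\times D_l}.
\]
Let $\V$ be the span of all these basis functions. The basic example is the \emph{shell basis}, in which $u_l$ lists the normalized indicators of $N$ equal subintervals of $(0,1]$, and $|u_l(r)|^2=N$.

The unknown structure, at the resolution under consideration, is an element $A\in\V$. Kam's theory provides estimates $\hat C_l$ of
\[
C_l=A_lA_l^T,\qquad 0\le l\le L.
\]
These matrices are usually written in reciprocal space. The two descriptions are equivalent, because the Fourier transform acts in each degree by a unitary transform of the radial variable. The homologous model $B$ is any square integrable function.

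\section{The Convex Estimator}\label{sec:est}

Fix a depth $J$; the natural choice is $2^J\approx L$. The only \emph{cell} of level $0$ is the whole ball. For $1\le j\le J$, divide each face of a centered cube into $4^j$ equal squares and project them radially onto $S^2$. A cell of level $j$ is the product of one such patch and a dyadic radial interval of length $2^{-j}$. There are $6\cdot8^j$ of them, and their \emph{side} is $\theta_Q=2^{-j}$. Any two cells are nested or disjoint. We call the cells of level $J$ voxels.

For $d>0$ put $w_Q=\theta_Q^{d/2}$, and define a content for sets and a norm for functions by
\begin{align*}
\mathcal H^d(\Omega)&=\min\Big\{\sum_{Q\in\mathcal F}\theta_Q^d:\ \mathcal F\text{ is a family of cells covering }\Omega\Big\},\\
\|Z\|_{(d)}&=\min\Big\{\sum_Q w_Q\|Z_Q\|_2:\ Z=\sum_QZ_Q,\ Z_Q\in L^2(Q)\Big\}.
\end{align*}
The Cauchy--Schwarz inequality, applied to a disjoint optimal cover, gives
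\begin{equation}\label{eq:cs}
\|\one_\Omega Z\|_{(d)}\le\mathcal H^d(\Omega)^{1/2}\|Z\|_2,\qquad\text{and in particular}\quad\|Z\|_{(d)}\le\|Z\|_2.
\end{equation}

For a symmetric matrix $T$, let $T_+$ be obtained by setting its negative eigenvalues to zero. Since $\|T_+\|_F$ is the distance from $T$ to the negative semidefinite cone, it is convex, $1$-Lipschitz and increasing in the semidefinite order. Therefore
\[
R(X)=\Big(\sum_{l=0}^L\frac{\|(X_lX_l^T-\hat C_l)_+\|_F^2}{\|\hat C_l\|}\Big)^{1/2}
\]
is a convex and coercive function on $\V$. The user may also supply a mask $M$, a region in which the model is distrusted in advance. The default is $M=\emptyset$.

\subsection{Algorithm 1: Orthogonal Extension by Convex Programming}

Given $B$, the nonzero symmetric matrices $\hat C_l$, and $M$, return any
\begin{equation}\label{eq:program}
\hat A\in\operatorname*{arg\,min}_{X\in\V}\ \|\one_{M^c}(X-B)\|_{(d)}+R(X).
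\end{equation}

This is a semidefinite program of size polynomial in $\dim\V$ and $8^J$. Indeed, $\|(X_lX_l^T-\hat C_l)_+\|_F$ is the least $\|W\|_F$ for which
$\left(\begin{smallmatrix}\hat C_l+W&X_l\\X_l^T&I\end{smallmatrix}\right)\succeq0$.
Also, $\|Z\|_{(d)}$ is the least value of $\sum_Qw_Q|v_Q|$ over nonnegative vectors $v_Q$, indexed by the voxels in $Q$, such that $\sum_{Q\supset P}v_Q(P)\ge\|\one_PZ\|_2$ for every voxel $P$. The program needs no initialization and no knowledge of the noise level.

\section{Recovery without Model Bias}\label{sec:main}

We assume that, from some degree $l_0$ on,
\begin{equation}\label{eq:model}
A_l=A_l^0+a_lG_l,\qquad l_0\le l\le L.
\end{equation}
Here $A^0_l$ is deterministic, the scales $a_l>0$ are arbitrary, and $G_l$ is random. The matrices $A_l$ with $l<l_0$ are unrestricted. Fix $\kappa\in(0,1]$. We consider two models for $G$, each with its own sizes $n_l\ge\max(N_l,D_l)$.

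\medskip\noindent\textbf{Haar model.} Here $n_l=D_l\ge N_l$ and $G_l=F_lV_l$. The $V_l$ are independent and Haar distributed on $\mathrm O(D_l)$. The $F_l$ are fixed, with $\|F_l\|\le1$ and $\|F_l\|_F^2\ge\kappa D_l$.

\medskip\noindent\textbf{Gaussian model.} Here $n_l=n$ for all $l$, and $G_l=n^{-1/2}(\chi\xi)_l$, where $\xi$ is white noise. The envelope $\chi$ takes values in $[0,1]$ and satisfies $\int_0^1\chi(r,\omega)^2|u_l(r)|^2dr\ge\kappa n$ for all $\omega$ and all $l_0\le l\le L$.

\medskip
In both models we assume that $|u_l(r)|^2\le n_l/\kappa$ for $l\ge l_0$, and we put $n_*=\min_{l\ge l_0}n_l$.

With $A^0=0$, the Haar model is the model of \cite{BZS17}: $A$ is uniformly distributed among the structures with a prescribed autocorrelation. As there, a matrix with more rows than columns is first reduced to the column space of $C_l$; the bound on $u_l$ then refers to the reduced basis. For square matrices, the lower bound on $\|F_l\|_F$ amounts to an upper bound on the anisotropic twicing weights computed in the appendix of \cite{BZS17}. We assume nothing about the smallest eigenvalue of $C_l$.

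The Gaussian model allows matrices of either shape and molecules that are far from spherical. In the shell basis with $N\gtrsim L$ and $n=\max(N,2L+1)$, it asks only that every ray from the center spend a fixed positive length inside the envelope.

To measure masks, we define for a function $h\ge0$
\begin{equation}\label{eq:mu}
\mu(h)=\max\Big\{\operatorname*{ess\,sup}_r\int h(r,\omega)\,d\omega,\ \ \max_{l\le L,\ |y|=1}\iint h(r,\omega)\,(y^TY_l(\omega))^2\,dr\,d\omega\Big\},
\end{equation}
and write $\mu(M)=\mu(\one_M)$. The first term is the largest fraction of a centered sphere occupied by $M$. Spherical harmonics can concentrate along great circles, so the second term plays the same role for planes through the center.

\begin{thm}\label{thm:main}
Let $0<d<2$. There are constants $\delta,K>0$, depending only on $\kappa,d,l_0$, and a constant $K_1$, depending only on $\kappa$, with the following property. Let $A$ follow \eqref{eq:model} in either model, and suppose that one of the following holds:
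\begin{itemize}
\item[(a)] $A^0=0$, and $M$ is a fixed set with $\mu(M)\le\delta$;
\item[(b)] $\|A^0_l\|\le a_l/\kappa$ for all $l\ge l_0$, $d\le1$, and $M=\emptyset$.
\end{itemize}
Then, with probability at least $1-K_1e^{-n_*/K_1}$, the bound
\begin{equation}\label{eq:main}
\|\hat A-A\|_2\le K\bigg[\|A-B\|_{L^2((\Omega\cup M)^c)}+\Big(\sum_{l=0}^L\frac{\|\hat C_l-C_l\|_F^2}{\|\hat C_l\|}\Big)^{1/2}\bigg]
\end{equation}
holds simultaneously for all models $B$, all measurable sets $\Omega$ with $\mathcal H^d(\Omega)\le\delta$, all symmetric matrices $\hat C_l$ with $0<\|\hat C_l\|\le4\|C_l\|$, and all minimizers in \eqref{eq:program}.
\end{thm}

No constant depends on $L$, $J$, $N_l$ or $a_l$. In the Gaussian model we may take $l_0=0$, and the failure probability is exponentially small in $L$. In the Haar model $n_*=2l_0+1$, so a fixed $l_0$ gives any prescribed probability at all resolutions.

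\subsection{Consequences}

\emph{Admissible errors.} A ball of radius $\varrho\ge2^{-J}$ in the outer half of the unit ball has content $O(\varrho^d)$, and a voxel has content $2^{-Jd}$. Thus $\Omega$ may contain a subunit that occupies a fixed fraction of the volume, together with $\frac\delta2\,2^{Jd}$ arbitrary voxels. The set $\Omega$ and the values of $B$ on it may be chosen by an adversary who knows $A$. This covers a model from which a subunit of $A$ has been deleted, and a model that contains a false subunit of any magnitude. A mask may be larger still. Any set that occupies at most a fraction $\delta$ of each centered sphere and of each ray has $\mu(M)\le\delta$, even if it consists of the order of $8^J$ scattered voxels.

\emph{Stability.} If $\hat C_l=C_l$ and $B=A$ outside $\Omega$, then $\hat A=A$. The substance of the theorem, however, is the uniform constant. In the shell basis, $\V$ contains the function equal to $(1+\omega\cdot e)^L$ on one shell and zero elsewhere, for any unit vector $e$. Only an exponentially small fraction of its norm lies outside a fixed small region. Without the autocorrelation, the constant in \eqref{eq:main} would therefore have to grow exponentially with $L$. Small coordinate errors throughout the model, and ripples caused by truncation, enter linearly through the first term of \eqref{eq:main}. The second term involves only the second moment, whose estimation at a fixed resolution requires a number of images proportional to the square of the noise variance. The third moment requires the cube \cite{BBEKKS}.

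\subsection{Generalization to arbitrary structures}

Case (b) makes no assumption about the shape or the statistics of $A^0$. Take the shell basis with $N\ge\kappa(2L+1)$, let $n=\max(N,2L+1)$, and let $A^0\in\V$ be \emph{any} structure whose coefficient matrices are nonzero. Put
\[
A_l=A_l^0+\kappa\|A^0_l\|\,G_l,
\]
where the entries of the $G_l$ are independent $\mathcal N(0,1/n)$ variables. Outside an event of probability exponentially small in $L$, each matrix has changed by at most $3\kappa$ in relative operator norm, and $A$ satisfies \eqref{eq:main} with $d=1$. This exponent still admits a subunit of fixed size. The perturbation is also small in relative $L^2$ norm when $\|A^0_l\|_F^2$ is comparable to $D_l\|A^0_l\|^2$.

\section{Regions that Cannot Be Recovered}\label{sec:limits}

The matrices $C_l$ contain the order of $L^3$ numbers when $N_l$ is comparable to $L$. One might therefore expect every region of small volume to be recoverable. This is false, even when the region is known.

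\begin{thm}\label{thm:limits}
Let $A\in\V$ and $1\le l\le L$.
\begin{itemize}
\item[(i)] If $A_l\ne0$, there are a unit vector $e$ and a structure $A'\ne A$ with the same autocorrelation matrices such that, for every $0<\theta<1$, the wedge $\Omega_\theta=\{|\omega\cdot e|\le\theta\}$ satisfies
\[
\|A-A'\|_{L^2(\Omega_\theta^c)}\le(1-\theta^2)^{l/2}\|A-A'\|_2.
\]
\item[(ii)] In the shell basis, if the rows of $A_l$ are linearly independent, then for each shell there is a structure $A'\ne A$ with the same autocorrelation matrices that equals $A$ outside that shell.
\item[(iii)] Let $d>2$ and $\delta,K>0$. For all sufficiently large $J$ and $L$, no estimator based on $B$ and the $\hat C_l$ satisfies the conclusion of Theorem~\ref{thm:main}(a), with $M=\emptyset$, with probability greater than $1/2$. This holds in the Haar model, and in the Gaussian model with $\chi\equiv1$.
\end{itemize}
\end{thm}

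\begin{proof}
For a unit vector $y\in\R^{D_l}$, obtain $A'$ by replacing $A_l$ with $A_l(I-2yy^T)$. The autocorrelation is unchanged, and
\[
(A-A')(r,\omega)=2\,\big(u_l(r)^TA_ly\big)\,\big(y^TY_l(\omega)\big).
\]
For (ii), take $y$ orthogonal to all rows of $A_l$ but one, and not orthogonal to that row.

For (i), take $y^TY_l$ proportional to $\operatorname{Re}(\omega_1+i\omega_2)^l$, in coordinates whose third axis is $e$. The rotations of this function span the harmonics of degree $l$, so we can arrange that $A_ly\ne0$. Its energy is distributed in $z=\omega\cdot e$ with density proportional to $(1-z^2)^l$. Since $1-(\theta+z)^2\le(1-\theta^2)(1-z^2)$ for $z\ge0$, the fraction of the energy with $|z|>\theta$ is at most $(1-\theta^2)^l$.

For (iii), take $l=L$ and fix $y$ as in (i). Then $A_Ly\ne0$ almost surely, and $A'$ has the same law as $A$. The wedge with $\theta=2^{-j}$, $j\le J$, is covered by $O(4^j)$ cells of level $j$, so its content is $O(2^{-j(d-2)})$. Choose $j$ so that the content is at most $\delta$, and then $L$ so large that $K(1-\theta^2)^{L/2}<1$. Give the estimator the input $B=A$, $\hat C_l=C_l$. If \eqref{eq:main} holds for $A$, the output is $A$. By (i), \eqref{eq:main} then fails for $A'$. So the guarantee holds for at most one of $A$ and $A'$.
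\end{proof}

Thus $2$ is the critical exponent. A thin wedge makes the first term of \eqref{eq:mu} small and a single shell makes the second term small, so neither term can be dropped from the condition on masks.

\section{Conclusion}

A homologous model need not be close to the unknown structure in norm. If it is accurate outside a region of small $d$-dimensional content, with $d<2$, then for a typical structure the autocorrelation matrices correct the rest, stably and by convex programming. The obstructions at $d=2$ are geometric: they are centered spheres and planes through the center.

The result has limitations. We have not tried to obtain useful numerical values of $\delta$ and $K$, and we report no experiments. The proof requires a random component in the structure and a number of radial functions at least proportional to $l$. It therefore excludes exactly symmetric molecules, as well as the highest degrees of the Nyquist truncation in \cite{BZS17}. Non-uniform viewing directions are treated only as an error in $\hat C_l$. The endpoint $d=2$ remains open.

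\section{Appendix: Proof of Theorem~\ref{thm:main}}

Unless stated otherwise, sums and maxima over $l$ run over $l_0\le l\le L$, and constants implicit in $\lesssim$ depend only on $\kappa$. We write $\lesssim_d$ when they may also depend on $d$. We assume $\kappa n_*\ge16$, since otherwise the probability bound is vacuous for large $K_1$. Put
\[
\bar A_l=\frac{A_l}{a_l},\qquad T_l(Z)=Z_l\bar A_l^T+\bar A_lZ_l^T,\qquad\Theta(Z)^2=\sum_l\|T_l(Z)_+\|_F^2,\qquad\|Z\|_*=\max_l\frac{\|Z_l\|}{\sqrt{n_l}}.
\]
Let $\mathcal E$ be the event that $\|G_l\|\le3$ for all $l$. On this event $\|\bar A_l\|\le\Gamma:=3+1/\kappa$. Let $\beta=0$ in case (a) and $\beta=1$ in case (b). Auxiliary lemmas are collected in Sec.~\ref{sec:lemmas}.

\subsection{Reduction to a one-sided inequality}

The following proposition says that every localized change of the structure increases the autocorrelation in some directions.

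\begin{prop}\label{prop:key}
Assume (a) or (b) with any $\delta\in(0,1)$, and put $w_M=\sqrt{\delta\log(e/\delta)}$. With probability at least $1-K_1e^{-n_*/K_1}$, the event $\mathcal E$ holds and every $H\in\V$ satisfies
\[
\|H\|_2\le K_0\big(\Theta(H)+\|\one_{M^c}H\|_{(d)}+w_M\|H\|_2\big),
\]
where $K_0$ depends only on $\kappa,d,l_0$.
\end{prop}

We first deduce the theorem. Call the two terms in the bracket of \eqref{eq:main} $\varepsilon$ and $\eta$. Put $H=\hat A-A$, $H'=\one_{M^c}H$ and $E=\one_{M^c}(A-B)$. By \eqref{eq:cs}, $\|\one_{\Omega^c}E\|_{(d)}\le\varepsilon$. Lemma~\ref{lem:decomp}, applied to $\one_\Omega E$ and $H'$, therefore gives
\[
\|E+H'\|_{(d)}\ge\|E\|_{(d)}-2\varepsilon+\tfrac12\|H'\|_{(d)}-2\sqrt\delta\|H\|_2.
\]
The objective in \eqref{eq:program} is no larger at $\hat A$ than at $A$, and $R(A)\le\eta$. Hence
\[
\tfrac12\|H'\|_{(d)}+R(\hat A)\le2\varepsilon+\eta+2\sqrt\delta\|H\|_2.
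\]
Next, however large $H$ may be,
\[
a_lT_l(H)=\hat A_l\hat A_l^T-C_l-H_lH_l^T\preceq\hat A_l\hat A_l^T-C_l.
\]
Since $\|\hat C_l\|^{1/2}\le2\Gamma a_l$, this gives $\Theta(H)\le2\Gamma(R(\hat A)+\eta)$. Proposition~\ref{prop:key} now yields
\[
\|H\|_2\le4\Gamma K_0(\varepsilon+\eta)+K_0\big(4\Gamma\sqrt\delta+w_M\big)\|H\|_2.
\]
Choose $\delta$ so that the last coefficient is at most $1/2$. Then \eqref{eq:main} holds with $K=8\Gamma K_0$. \qed

\subsection{Positive eigenvalues for a fixed perturbation}

Singular values $\sigma_i$ are listed in decreasing order and padded with zeros, and $\lambda_i$ denotes an eigenvalue. Put $q_l=\lfloor\kappa n_l/4\rfloor$, and for $t>0$ define
\begin{align*}
m(Z,t)&=\sum_ln_l\,\#\{i:\sigma_i(Z_l)>t\sqrt{n_l}\},\\
\nu(Z,t)&=\sum_ln_l\,\#\{i:\lambda_i(T_l(Z))>t\sqrt{n_l}\},\\
s(Z,t)&=\sum_ln_l^2\,\one\{\sigma_{q_l}(Z_l)>t\sqrt{n_l}\}.
\end{align*}

\begin{prop}\label{prop:fixed}
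There are $c,\gamma\in(0,1)$, depending only on $\kappa$, such that for every fixed $Z$, $t>0$ and $\zeta\ge0$,
\[
\Prob\Big(\mathcal E\cap\big\{\nu(Z,ct)<c\,[m(Z,t)-\beta s(Z,\gamma t)]-2\zeta\big\}\Big)\lesssim e^{-\zeta-cn_*}.
\]
\end{prop}

\begin{proof}
Put $b=\sqrt\kappa/4$, $\alpha=b^2/(2\Gamma)$ and $\gamma=\alpha b^2/(8\Gamma^3)$. Within a single degree we drop the index $l$ and write $\tau=t\sqrt n$. Let $Z=\sum_i\sigma_ie_iv_i^T$ be a singular value decomposition, where $e_1,\dots,e_N$ is an orthonormal basis. Let $k$ be the number of $\sigma_i$ exceeding $\tau$. By Lemma~\ref{lem:models}(ii), $q<N$. Let $P$ project onto the span of $e_1,\dots,e_q$.

Call the degree \emph{steep} if $\sigma_q\le\gamma\tau$, and \emph{flat} otherwise. Put $m_1=\sum_{\rm steep}n_lk_l$ and $m_2=\sum_{\rm flat}n_l^2=s(Z,\gamma t)$. Then $m(Z,t)\le m_1+m_2$.

\emph{Steep degrees.} Here $k<q$. Put $\Lambda=[v_1,\dots,v_k]$ and $W=(I-P)\bar A\Lambda$. Since $G$ is centered, Lemma~\ref{lem:models}(ii) gives $\E\|W\|_F^2\ge\kappa k/2$. By Lemma~\ref{lem:models}(iv), outside an event of probability exponentially small in $m_1$,
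\[
\sum_{\rm steep}n_l\|W_l\|_F^2\ge\kappa m_1/8.
\]
Let $k'$ be the number of singular values of $W$ exceeding $b$. On $\mathcal E$ we have $\|W\|_F^2\le b^2k+\Gamma^2k'$, so $\sum_{\rm steep}n_lk'_l\ge\kappa m_1/(16\Gamma^2)$.

Let $z\in\R^k$ be a unit vector in the span of the corresponding $k'$ right singular vectors of $W$, and put
\[
x=Wz+\alpha\sum_{i\le k}\frac{\tau}{\sigma_i}z_ie_i.
\]
The two terms are orthogonal, so the linear map $z\mapsto x$ is injective. Also $|x|\le2\Gamma$. We have $Z^Tx=\alpha\tau\Lambda z+Z^TWz$, with $|Z^TWz|\le\gamma\tau\Gamma$. Therefore
\[
\tfrac12x^TT(Z)x=\langle\bar AZ^Tx,x\rangle\ge\alpha\tau\big(|Wz|^2-\alpha\Gamma\big)-2\gamma\tau\Gamma^3\ge\frac{\alpha b^2\tau}4.
\]
By the min-max principle, $T(Z)$ has at least $k'$ eigenvalues that are at least $\alpha b^2\tau/(8\Gamma^2)$.

\emph{Flat degrees, when $\beta=0$.} Now $\bar A=G$. Define a singular contraction $S$ and matrices $U$ and $\tilde T$ by
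\[
S=\sum_{i=2}^q\frac{\sigma_q}{\sigma_i}e_ie_i^T+(I-P),\qquad U=\frac{SZ}{\sigma_q},\qquad\tilde T=\frac{S\,T(Z)\,S}{\sigma_q}=U(SG)^T+(SG)U^T.
\]
Then $\|U\|\le1$ and $\|U\|_F^2\ge q-1\ge\kappa n/8$. Since $S^2\succeq I-P$, parts (i) and (ii) of Lemma~\ref{lem:models} give
\[
\E\|\tilde T\|_F^2=2\E\|SGU^T\|_F^2+2\E\tr\big(G(SU)^TG(SU)^T\big)\ge\kappa\|U\|_F^2\ge\kappa^2n/8.
\]
The matrices $\tilde T$ and $-\tilde T$ have the same law, so $\E\|\tilde T_+\|_F^2\ge\kappa^2n/16$. By Lemma~\ref{lem:models}(iv), outside an event of probability exponentially small in $m_2$,
\[
\sum_{\rm flat}n_l\|(\tilde T_l)_+\|_F^2\ge\kappa^2m_2/64.
\]
Let $k''$ be the number of eigenvalues of $\tilde T$ exceeding $\kappa/12$. On $\mathcal E$ we have $\|\tilde T\|\le6$, hence $\|\tilde T_+\|_F^2\le\kappa^2n/144+36k''$. Thus $\sum_{\rm flat}n_lk''_l\gtrsim m_2$. For $x\neq0$ in the span of the corresponding eigenvectors,
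\[
(Sx)^TT(Z)(Sx)>\frac{\kappa\sigma_q}{12}|x|^2\ge\frac{\kappa\gamma\tau}{12}|Sx|^2.
\]
In particular $S$ is injective on this span, and $T(Z)$ has at least $k''$ eigenvalues exceeding $\kappa\gamma\tau/12$.

\emph{Combining the two cases.} We have found $c_1=c_1(\kappa)\in(0,1)$ such that
\[
\Prob\big(\mathcal E\cap\{\nu(Z,c_1t)<c_1m_j\}\big)\lesssim e^{-c_1m_j}
\]
for $j=1$, and also for $j=2$ if $\beta=0$. The event $\nu(Z,c_1t)<c_1m_j-2\zeta$ is empty unless $c_1m_j>2\zeta$. In that case $m_j\ge n_*$, so $c_1m_j\ge\zeta+c_1n_*/2$. Finally, $m(Z,t)-\beta m_2$ is at most $m_1$ if $\beta=1$, and at most $2\max(m_1,m_2)$ if $\beta=0$. The claim follows with $c=c_1/2$.
\end{proof}

\subsection{Summation over scales: proof of Proposition~\ref{prop:key}}

Define $p\in(1,2)$ by $1-1/p=(2-d)/12$. Let $(\X,|\cdot|)$ be the $\ell_p$ direct sum of $L^2(M)$ and of the spaces $L^2(Q)$ over all cells. For $x\in\X$ put
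\[
Z(x)=\frac{x_M}{w_M}+\sum_Q\frac{x_Q}{w_Q}.
\]
Write $\mathcal N(\cdot,t)$ for covering numbers by $\|\cdot\|_*$-balls of radius $t$.

\emph{Entropy.} Let $\mathcal B_j$ be the set in Lemma~\ref{lem:entropy}, and let $\vartheta=(2-d)/4$. By H\"older's inequality, the cells of level $j$ contribute to $Z(x)$, for $|x|\le1$, an element of
\[
(6\cdot8^j)^{1-1/p}\,2^{jd/2}\,\mathcal B_j\subset6\cdot2^{j(1-\vartheta)}\mathcal B_j.
\]
Cover this set at radius $t/(4(j+1)^2)$ using Lemma~\ref{lem:entropy}. Cover the contribution of $M$ at radius $t/2$ using \eqref{eq:sudakov} and Lemma~\ref{lem:gauss}. Adding the covers gives
\[
\log\mathcal N\big(\{Z(x):|x|\le1\},t\big)\lesssim t^{-2}\Big(1+\sum_{j\ge0}(j+1)^64^{-\vartheta j}\Big).
\]
The left side is thus at most $K_2^2/t^2$ for all $t>0$, with $K_2=K_2(\kappa,d)$. Apply Lemma~\ref{lem:coding} to the seminorm $\|Z(x)\|_*/K_2$. It provides a deterministic family of nodes $\pi$, with points $x_\pi$ and costs $\zeta_\pi$, at the scales $t_k=2^{1-k}$.

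\emph{Union bound.} Put $K_3=\max(4\Gamma/c,2/\gamma)$. For each node $\pi$ of level $k$, apply Proposition~\ref{prop:fixed} to $Z(x_\pi)/K_2$, with $t=K_3t_k$ and $\zeta=\zeta_\pi$. We have $\sum_\pi e^{-\zeta_\pi}\le2$. Together with Lemma~\ref{lem:models}(iii), this shows that with probability at least $1-K_1e^{-n_*/K_1}$ the event $\mathcal E$ holds and none of the exceptional events occurs. We work on this event.

Let $|x|\le1$ and $Z=Z(x)/K_2$, and let $\pi_k$ be the nodes associated with $x$. The function $Z'=Z(x_{\pi_k})/K_2$ satisfies $\|Z_l-Z'_l\|\le t_k\sqrt{n_l}$ and $\|T_l(Z)-T_l(Z')\|\le2\Gamma t_k\sqrt{n_l}$. Weyl's inequalities give
\[
\nu(Z',cK_3t_k)\le\nu(Z,t_k),\qquad m(Z',K_3t_k)\ge m(Z,2K_3t_k),\qquad s(Z',\gamma K_3t_k)\le s(Z,t_k).
\]
Consequently, for every $k\ge0$,
\[
c\,m(Z,2K_3t_k)\le\nu(Z,t_k)+\beta s(Z,t_k)+2\zeta_{\pi_k}.
\]
Multiply by $t_k^2$ and sum over $k$. For $a\ge0$, the sum $\sum_{k\ge0}t_k^2\one\{t_k<a\}$ is at most $4a^2/3$, and it is at least $a^2/4$ if $a\le2$. Since $\|Z\|_*\le2$, we obtain
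\[
\sum_l\|Z_l\|_F^2\lesssim_d\Theta(Z)^2+\beta\sum_ln_l\,\sigma_{q_l}(Z_l)^2+1.
\]
Now $\sigma_{q_l}(Z_l)\le\|Z_l\|_1/q_l$. By homogeneity, every $x\in\X$ satisfies, with $Z=Z(x)$,
\begin{equation}\label{eq:summed}
\Big(\sum_l\|Z_l\|_F^2\Big)^{1/2}\lesssim_d\Theta(Z)+\beta\Big(\sum_l\frac{\|Z_l\|_1^2}{n_l}\Big)^{1/2}+|x|.
\end{equation}

\emph{The remaining terms.} Let $H\in\V$, and take an optimal decomposition $\one_{M^c}H=\sum_QH_Q$. Then $H=Z(x)$ with $x_Q=w_QH_Q$ and $x_M=w_M\one_MH$, and
\[
|x|\le\|\one_{M^c}H\|_{(d)}+w_M\|H\|_2.
\]
For a function $Z$, put $z_l(r)=\int Z(r,\omega)Y_l(\omega)\,d\omega$, so that $Z_l=\int u_lz_l^T\,dr$. If $Z\in L^2(Q)$, then
\[
\|Z_l\|_1^2\le\Big(\int|u_l||z_l|\,dr\Big)^2\le\frac{\theta_Qn_l}\kappa\int|z_l|^2dr,\qquad\text{so}\qquad\sum_l\frac{\|Z_l\|_1^2}{n_l}\le\frac{\theta_Q}\kappa\|Z\|_2^2.
\]
In case (b) we have $M=\emptyset$ and $\theta_Q^{1/2}\le w_Q$. By the triangle inequality, the middle term of \eqref{eq:summed} for $Z=H$ is then at most $\kappa^{-1/2}\|H\|_{(d)}$. In case (a) that term is absent.

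It remains to bound the degrees below $l_0$. If $Z$ is supported in a set $O$, then $\|Z_l\|_F^2\le\int|z_l|^2dr\le D_l\,\mu(O)\|Z\|_2^2$, by the inequalities of Bessel and Cauchy--Schwarz. Also $\sum_{l<l_0}D_l=l_0^2$. Using \eqref{eq:mucell}, $\theta_Q\le w_Q$ and $\mu(M)\le w_M^2$, we get
\[
\Big(\sum_{l<l_0}\|H_l\|_F^2\Big)^{1/2}\lesssim l_0\big(\|\one_{M^c}H\|_{(d)}+w_M\|H\|_2\big).
\]
Since $\|H\|_2^2=\sum_{l=0}^L\|H_l\|_F^2$, adding this to \eqref{eq:summed} proves the proposition. \qed

\subsection{Lemmas}\label{sec:lemmas}

Besides Gaussian concentration, we use the following published results. Their implicit constants are absolute.

\begin{enumerate}
\item[(F1)] For $D\ge3$, Haar measure on $\mathrm{SO}(D)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $O(1/D)$ \cite[Ch.~5]{Meckes}.
\item[(F2)] Let $X$ be a centered Gaussian matrix with at most $n$ rows and columns, whose vector of entries has covariance $\preceq I$. Put $\sigma^2=\max(\|\E XX^T\|,\|\E X^TX\|)$. Then $\E\|X\|\lesssim\sigma\sqrt{\log2n}$ by the noncommutative Khintchine inequality, and $\E\|X\|\lesssim\sigma+(\log2n)^{3/2}$ by \cite{BBvH}.
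\item[(F3)] A spherical harmonic of unit $L^2$ norm has squared $L^2$ norm $O(\theta)$ on every cap of radius $\theta$, uniformly in its degree $l$ \cite{Sogge}. (For $\theta<1/l$ this already follows from $|Y_l|^2=D_l$.)
\item[(F4)] For $1<p\le2$, the norm of $L^p$ satisfies $|\frac{x+y}2|^2+(p-1)|\frac{x-y}2|^2\le\frac12(|x|^2+|y|^2)$ \cite{BCL}. The same holds in $\X$, because separable Hilbert spaces embed isometrically in $L^p$.
\item[(F5)] The dual Sudakov inequality \cite[Sec.~3.3]{LT}: if $\Psi$ is a bounded linear map from a Hilbert space to a finite-dimensional space with norm $\|\cdot\|_*$, and $\xi$ is white noise, then
\begin{equation}\label{eq:sudakov}
\log\mathcal N(\Psi(\text{unit ball}),t)\lesssim(\E\|\Psi\xi\|_*)^2/t^2.
\end{equation}
\end{enumerate}

We also use the fact that the expected seminorm of a centered Gaussian vector increases with its covariance, which follows from Jensen's inequality. The angular patch of a cell lies in a cap of radius $O(\theta_Q)$, and its radial length is $\theta_Q$. Hence (F3) gives
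\begin{equation}\label{eq:mucell}
\mu(Q)\lesssim\theta_Q^2.
\end{equation}
This estimate is the source of the exponent $2$.

\begin{lemma}\label{lem:models}
Both models have the following properties.
\begin{itemize}
\item[(i)] The families $(G_l)$ and $(-G_l)$ have the same law, and $\E\tr(G_lU^TG_lU^T)\ge0$ for every fixed $U$.
\item[(ii)] If $P$ is an orthogonal projection of rank $q$, then $\E\,G_l^T(I-P)G_l\succeq(\kappa-q/n_l)I$. In particular $N_l\ge\kappa n_l$.
\item[(iii)] $\Prob(\mathcal E^c)\lesssim e^{-n_*/4}$.
\item[(iv)] Let $S_l$ be fixed singular $N_l\times N_l$ contractions. Let $f\ge0$ be a function of $(S_lG_l)_l$ that is $2$-Lipschitz for the norm $(\sum_ln_l\|\cdot\|_F^2)^{1/2}$. If $\E f^2\ge v$, then $\Prob(f^2<v/4)\lesssim e^{-c_0v}$, with an absolute constant $c_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Drop the index $l$. In the two models, $\E G_{ia}G_{jb}$ equals, respectively,
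\[
n^{-1}(FF^T)_{ij}\,\one\{a=b\}\qquad\text{and}\qquad n^{-1}\iint\chi^2u_iu_jY_aY_b.
\]
Both expressions are symmetric in $a$ and $b$. Hence $\E\tr(GU^TGU^T)=\E(\tr GU^T)^2\ge0$. The symmetry of the law is clear, and (i) follows. The same formulas give $\E G^TG\succeq\kappa I$, and $\E(x^TGy)^2\le1/n$ for unit vectors $x,y$. This proves (ii), whose last assertion is the case $P=I$.

In the Haar model $\mathcal E$ always holds. In the Gaussian model, the entries of all the matrices $\sqrt nG_l$ together have covariance $\preceq I$. Comparison with independent entries gives $\E\|G_l\|\le(\sqrt{N_l}+\sqrt{D_l})/\sqrt n\le2$, and concentration gives $\Prob(\|G_l\|>3)\le e^{-n/2}$. There are at most $n$ degrees, which proves (iii).

For (iv), we show that $f-\E f$ is subgaussian with an absolute constant. In the Gaussian model this follows from the covariance bound just stated. In the Haar model, $S_lF_l$ has rank less than $D_l$, so it is fixed by right multiplication with some reflection. The law of $S_lF_lV_l$ is therefore unchanged if $V_l$ is drawn from $\mathrm{SO}(D_l)$. The claim now follows from (F1), tensorization and Herbst's argument. In particular $(\E f)^2\ge v-O(1)$. Thus $\E f\ge\frac34\sqrt v$ once $v$ exceeds an absolute constant, and (iv) follows. For smaller $v$ it is trivial.
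\end{proof}

\begin{lemma}\label{lem:gauss}
If $0\le h\le1$ and $\mu(h)\le\mu\le1$, then $\E\|\sqrt h\,\xi\|_*\lesssim\sqrt{\mu\log(e/\mu)}$.
\end{lemma}

\begin{proof}
Let $X=(\sqrt h\,\xi)_l$ and $n=n_l$. The entries of $X$ have covariance $\preceq I$, and
\[
\E XX^T=D_l\iint h\,u_lu_l^T\preceq n\mu I,\qquad\E X^TX=\iint h\,|u_l|^2Y_lY_l^T\preceq\frac{n\mu}\kappa I.
\]
Use the first bound in (F2) if $n\le\mu^{-2}$, and the second otherwise. In both cases $\E\|X\|/\sqrt n\lesssim\sqrt{\mu\log(e/\mu)}$.

For unit vectors $x,y$ we have $\E(x^TXy)^2\le\min(1,n\mu)$. So $\|X\|/\sqrt n$ is subgaussian about its mean, with variance parameter $s_l^2=\min(1/n_l,\mu)$. By a union bound, taking the maximum over $l$ adds at most $O(\max_ls_l\sqrt{\log(l+2)})$ to the expectation. Since $l+2\le2n_l$, this is also $O(\sqrt{\mu\log(e/\mu)})$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\mathcal B_j$ be the set of sums $\sum_QZ_Q$ over the cells of level $j$, with $Z_Q\in L^2(Q)$ and $\sum_Q\|Z_Q\|_2\le1$. Then $\log\mathcal N(\mathcal B_j,t)\lesssim(j+1)^24^{-j}/t^2$ for all $t>0$.
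\end{lemma}

\begin{proof}
We use Maurey's empirical method. Take cells $Q_1,\dots,Q_k$ of level $j$, with repetitions allowed, and independent white noises $\xi_i$. Then $k^{-1/2}\sum_i\one_{Q_i}\xi_i$ has the law of $\sqrt h\,\xi$, where $h=k^{-1}\sum_i\one_{Q_i}$. Since $\mu$ is convex, \eqref{eq:mucell} and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:rho}
\E\Big\|k^{-1/2}\sum_i\one_{Q_i}\xi_i\Big\|_*\le\rho,\qquad\text{where }\rho\lesssim2^{-j}\sqrt{j+1}.
\end{equation}
By comparison of covariances, the same bound holds with $\one_{Q_i}\xi_i$ replaced by $g_iW_i$, where the $g_i$ are independent standard Gaussians and $W_i$ lies in the unit ball of $L^2(Q_i)$. The case $k=1$ shows that $\|Z\|_*\le2\rho$ on $\mathcal B_j$. We may therefore assume $t<2\rho$.

Each $Z\in\mathcal B_j$ is the mean of a random function $W$ of norm at most one, supported in a random cell. For independent copies $W_i$, symmetrization gives
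\[
\E\Big\|Z-\frac1k\sum_iW_i\Big\|_*\le\frac{\sqrt{2\pi}}k\,\E\Big\|\sum_ig_iW_i\Big\|_*\le\frac{3\rho}{\sqrt k}.
\]
With $k=\lceil36\rho^2/t^2\rceil\le40\rho^2/t^2$, some such average is within $t/2$ of $Z$. There are at most $(6\cdot8^j)^k$ choices of the cells. For each choice, the averages lie in the image of the unit ball of $\bigoplus_iL^2(Q_i)$ under $(f_i)\mapsto k^{-1/2}\sum_if_i$. By \eqref{eq:sudakov} and \eqref{eq:rho}, this image is covered at radius $t/2$ by $\exp(O(\rho^2/t^2))$ balls. Altogether $\log\mathcal N(\mathcal B_j,t)\lesssim(j+1)\rho^2/t^2$.
\end{proof}

The next lemma is a form of Talagrand's ellipsoid theorem \cite{Tal}, proved by an interpolation argument in the spirit of \cite{vH}. It prevents the sum over scales from producing a factor $\log L$.

\begin{lemma}\label{lem:coding}
Let $\|\cdot\|_\circ$ be a continuous seminorm on $\X$. Suppose that, for every $t>0$, the unit ball of $\X$ is covered by at most $\exp(1/t^2)$ balls of radius $t$ for this seminorm. Put $t_k=2^{1-k}$. Then $\|x\|_\circ\le2|x|$, and there is a countable family of nodes $\pi$, each with a level $k\ge0$, a point $x_\pi\in\X$ and a cost $\zeta_\pi\ge0$, with the following properties. First, $\sum_\pi e^{-\zeta_\pi}\le2$. Second, for every $x$ with $|x|\le1$ there are nodes $\pi_k$ of level $k$ such that
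\[
\|x-x_{\pi_k}\|_\circ\le t_k\quad(k\ge0),\qquad\sum_{k\ge0}t_k^2\,\zeta_{\pi_k}\lesssim\frac1{p-1}.
\]
\end{lemma}

\begin{proof}
At $t=2$ a single ball covers the unit ball. By symmetry, $\|x\|_\circ\le2|x|$.

The only node of level $0$ has point $0$ and cost $0$. Given a node $\pi$ of level $k$, let $z_\pi$ minimize $|z|$ on the closed convex set $\{\|z-x_\pi\|_\circ\le2t_k\}$. A minimizer exists by uniform convexity. For each integer $i\ge1$, cover $\{|v-z_\pi|\le\sqrt i\,t_{k+2}\}$ by at most $e^i$ seminorm balls of radius $t_{k+2}$. Their centers are the points of children of $\pi$, which have level $k+1$ and cost $\zeta_\pi+3i$. The sum of $e^{-\zeta}$ over all children of $\pi$ is at most $e^{-\zeta_\pi}\sum_{i\ge1}e^{-2i}\le e^{-\zeta_\pi}/2$. This proves the first property.

Fix $x$ with $|x|\le1$, and let $\phi(t)=\min\{|v|^2:\|v-x\|_\circ\le t\}$. This function is nonincreasing, with values in $[0,1]$. Suppose that $\pi=\pi_k$ has been chosen, and let $v$ attain $\phi(t_{k+2})$. Then $v$ belongs to the set on which $z_\pi$ is minimal, so $|z_\pi|\le|(v+z_\pi)/2|$. Also $\|z_\pi-x\|_\circ\le3t_k\le t_{k-2}$. By (F4),
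\[
\frac{p-1}2\,|v-z_\pi|^2\le|v|^2-|z_\pi|^2\le\phi(t_{k+2})-\phi(t_{k-2}).
\]
Put $i_k=1+\lfloor|v-z_\pi|^2/t_{k+2}^2\rfloor$. Some child of cost $\zeta_\pi+3i_k$ has its point within $t_{k+2}$ of $v$, hence within $t_{k+1}$ of $x$. Take this child as $\pi_{k+1}$. The differences of $\phi$ telescope to at most $4$, so
\[
\sum_kt_k^2\zeta_{\pi_k}=3\sum_ji_j\sum_{k>j}t_k^2=\sum_jt_j^2\,i_j\le\sum_jt_j^2+\frac{128}{p-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decomp}
If $E$ is supported in $\Omega$ and $\mathcal H^d(\Omega)\le\delta$, then for every $H\in L^2$,
\[
\|E+H\|_{(d)}\ge\|E\|_{(d)}+\tfrac12\|H\|_{(d)}-2\sqrt\delta\,\|H\|_2.
\]
\end{lemma}

\begin{proof}
The norm dual to $\|\cdot\|_{(d)}$ is $\max_Q\|\one_Q\varphi\|_2/w_Q$, and it does not increase under restriction to a subset. So there is a function $\varphi$, supported in $\Omega$ and of dual norm at most one, with $\langle\varphi,E\rangle=\|E\|_{(d)}$. Summing over a cover of $\Omega$ gives $\|\varphi\|_2^2\le\delta$.

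Call a cell heavy if $\|\one_Q\varphi\|_2^2>w_Q^2/2$. The maximal heavy cells are disjoint, so the sum of $w_Q^2$ over them is at most $2\delta$. Hence the union $\tilde\Omega$ of $\Omega$ and the heavy cells has content at most $3\delta$. Choose $\psi$, vanishing on $\tilde\Omega$ and of dual norm at most one, with $\langle\psi,H\rangle=\|\one_{\tilde\Omega^c}H\|_{(d)}$. By \eqref{eq:cs}, this is at least $\|H\|_{(d)}-\sqrt{3\delta}\|H\|_2$.

The function $\varphi+\psi/2$ has dual norm at most one. Indeed, $\psi$ vanishes on heavy cells, and on any other cell the disjointness of the supports gives $\|\one_Q(\varphi+\psi/2)\|_2^2\le(\frac12+\frac14)w_Q^2$. Pairing this function with $E+H$ yields
\[
\|E+H\|_{(d)}\ge\|E\|_{(d)}-\sqrt\delta\|H\|_2+\tfrac12\big(\|H\|_{(d)}-\sqrt{3\delta}\|H\|_2\big),
\]
which implies the claim.
\end{proof}

\end{document}
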